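# Exact Stability Limits of Distributed Optimal Dispatch in DC Microgrids With Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the port-Hamiltonian dispatch controller of Abdolmaleki and Bergna-Diaz for dc microgrids with ideal controllable voltage sources, quadratic costs, RL lines, and ZIP loads. The original stability theorem assumes that an equilibrium exists and that impedance loads dominate constant power loads at every bus. We replace the latter condition by an exact one. Given an upper bound on the branch time constants and lower bounds on the bus capacitances, an operating point is exponentially stable for all compatible circuit parameters, all gains, and all connected undirected communication graphs if and only if one explicit matrix is positive definite and one inequality holds at each bus. Every solution that stays above explicit critical voltages converges, and a sufficient test on the initial state yields both existence of a stable equilibrium and convergence to it. The matrix condition also binds every other controller that meets the same objectives with a steady state depending continuously on the load, starting from zero constant power load. On planar networks, it bounds the total negative incremental load conductance by eight times the largest total branch conductance at a bus, whatever the number of generators.

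## I. Introduction

Direct current microgrids (MGs) connect distributed generators (DGs), storage, and electronic loads through power converters. Droop control forms their voltage without communication, but it neither minimizes the generation cost nor restores the voltage level. These tasks are left to a secondary controller, preferably one that exchanges data only between neighbors and needs no retuning when the grid changes.

The main obstacle to such plug-and-play (PnP) operation is the constant power load (CPL). A load with conductance $G_k$ and power $P_k$ has the incremental conductance $-\gamma_k$ at the voltage $\bar V_k$, where
$$\gamma_k=P_k/\bar V_k^2-G_k .$$
It is not incrementally passive when $\gamma_k>0$, which is the case for every pure CPL.

### A. Existing Literature and Research Gap

Abdolmaleki and Bergna-Diaz [1] proposed a consensus-based controller for economic current dispatch and weighted average voltage regulation. Their main result [1, Prop. 2] assumes an equilibrium and gives asymptotic stability in the region $G_k>P_k/(\bar V_kV_k)$. It therefore needs $\gamma_k<0$ at every bus. The same condition is used in [2], while the recent large-signal analysis [3] considers impedance and current loads.

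Several works admit non-passive loads under distributed control. A network-wide matrix condition is given in [4] for power consensus over resistive lines. Small-signal conditions are derived in [5] for one common CPL and in [6] for meshed MGs. Sufficient conditions that involve the controller parameters follow from frequency responses [7] or dissipativity [8], [9]. For a power dispatch controller, Chen *et al.* [10] give a necessary determinant condition and stability criteria for weak inter-area communication. They also show that a singular power flow Jacobian rules out exponential stability for every smooth controller, in the spirit of [11].

The closest method is the mixed potential of Brayton and Moser [12]. Belk *et al.* [13] and Cavanagh *et al.* [14] combined it with the largest line time constant $\tau$ and obtained capacitance conditions of the form $C_k>\tau P_k/V_k^2$. Their guarantees, like the inertia analysis in [15], concern stiff or droop-controlled sources. Mixed potentials were used to design a current-sharing controller in [16]. To our knowledge, no earlier work gives an exact, gain-independent stability criterion for the controller of [1], or bounds the load that other controllers with its objectives can serve.

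### B. Contributions

First, we show that the gains and the communication graph can be eliminated from the potential of the closed loop. This gives a necessary and sufficient PnP criterion and an exact count of the unstable modes (Proposition 5, the main result). Second, we prove convergence of all solutions that stay above critical voltages, together with a convergence test that presupposes no equilibrium (Propositions 6 and 7). Third, we prove that no controller whose steady state meets the objectives and varies continuously with the load can pass the matrix condition, starting from zero CPL (Proposition 8). On planar networks this forces the condition of [1] to hold on average over the $n$ buses, up to $O(1/n)$ when the conductance at each bus is bounded (Proposition 9).

The Lyapunov construction and the form of the capacitance condition come from [12]–[14]. The planar bound uses the circle packing method of [17], [18].

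Section II gives the model and the objectives. Section III contains the analysis, Section IV the case studies, and Section V the conclusions.

Throughout, $\mathbf 1$ is the all-one vector, $\mathbf 1_k$ the $k$th unit vector, and $\mathcal I$ the identity matrix. We write $\|y\|_X^2=y^\top Xy$, and $\nu(X)$ is the number of negative eigenvalues of a symmetric matrix $X$. Exponential stability is meant locally.

## II. Microgrid Modeling and Control Objectives

### A. Electric Network, Generators, and Loads

We use the model of [1]. There are $n$ buses and $m\ge2$ DGs. The lines have the incidence matrix $\mathcal B$. Each DG feeds one bus through an RL connector, and the $i$th column of $\mathcal B_g$ is the unit vector of the bus fed by DG $i$. Lines and connectors are called *branches*. The dynamics are
$$
\begin{aligned}
L_g\dot I_g&=V_g-\mathcal B_g^\top V-R_gI_g, & V_g&=V_{\rm nom}\mathbf 1-R_DI_g+u,\\
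L_e\dot I_e&=-\mathcal B^\top V-R_eI_e,\\
C\dot V&=\mathcal BI_e+\mathcal B_gI_g-f(V), & f_k(V)&=G_kV_k+I^c_k+P_k/V_k .
\end{aligned}\tag{1}
$$
Here $V$ and $V_g$ are the bus and DG voltages, $I_e$ and $I_g$ are the line and DG currents, $R_D$ holds the droop coefficients, and $u$ is the input.

*Assumption 1:* The electric graph is connected. The matrices $L_g,R_g,L_e,R_e,C$ are positive diagonal, and $G=\mathrm{diag}\{G_k\}\succeq0$.

The constants $I_k^c$ and $P_k$ may have either sign. The voltages range over the convex set $\mathbb V=\{V:V_k>0\text{ whenever }P_k\ne0\}$. Terms with a factor $P_k=0$ are omitted.

### B. Economic Dispatch and Voltage Formation

DG $i$ has the cost $\alpha_iI_{g,i}^2+\beta_iI_{g,i}$ with $\alpha_i>0$. Let $w_i=1/(2\alpha_i)$, $w=\mathrm{col}\{w_i\}$, and $W=\mathrm{diag}\{w_i\}$. The incremental costs are $\lambda=W^{-1}I_g+\beta$. The steady-state objectives of [1] are
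$$\lambda\in\mathrm{span}\{\mathbf 1\},\qquad w^\top V_g=V_{\rm nom}\,w^\top\mathbf 1 .\tag{2}$$
We call $\bar V\in\mathbb V$ an *operating point* if it is the bus voltage vector of a steady state of (1) that satisfies (2). This notion does not involve a controller. Define
$$
\begin{gathered}
b=\mathcal B_gw,\quad \rho=w^\top R_gw,\quad e_g=V_{\rm nom}\mathbf 1+R_gW\beta,\quad \eta=w^\top e_g,\\
Y_e=\mathcal BR_e^{-1}\mathcal B^\top,\quad Y=Y_e+G+bb^\top/\rho,\quad h=\eta b/\rho-\mathcal B_gW\beta-I^c,
\end{gathered}
$$
and
$$
U(V)=\tfrac12V^\top YV-h^\top V+\sum_kP_k\ln V_k,\qquad K(V)=\nabla^2U(V)=Y-\mathrm{diag}\{P_k/V_k^2\}.\tag{3}
$$
Since $\ker Y_e=\mathrm{span}\{\mathbf 1\}$ and $b^\top\mathbf 1>0$, one has $Y\succ0$. Note that $K(\bar V)=Y_e+bb^\top/\rho-\mathrm{diag}\{\gamma_k\}$.

*Proposition 1:* The operating points are the critical points of $U$, and they are finite in number. If all $P_k\ge0$ and an operating point $\bar V$ has $K(\bar V)\succ0$, then $K$ has a negative eigenvalue at every other operating point.

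*Proof:* The first objective means $I_g=\lambda_0w-W\beta$ for a scalar $\lambda_0$. In steady state $V_g=\mathcal B_g^\top V+R_gI_g$, so the second objective means $\lambda_0=(\eta-b^\top V)/\rho$. The current balance $Y_eV+f(V)=\mathcal B_gI_g$ then reads $\nabla U(V)=0$.

Critical points solve $V_k(YV-h)_k+P_k=0$ for all $k$. Suppose that the complex solution set of these equations is unbounded. Normalizing and passing to a limit gives $z\ne0$ with $z_k(Yz)_k=0$ for all $k$. The principal submatrix of $Y$ on the support of $z$ is then singular, which contradicts $Y\succ0$. A bounded complex algebraic set is finite.

Finally, let $V'\ne\bar V$ be a critical point and put $y=V'-\bar V$. The arithmetic-geometric mean inequality gives
$$0=y^\top\big(\nabla U(V')-\nabla U(\bar V)\big)=y^\top Yy-\sum_k\frac{P_ky_k^2}{V_k'\bar V_k}\ge\tfrac12y^\top\big(K(\bar V)+K(V')\big)y .$$
Hence $y^\top K(V')y<0$. ∎

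The last statement is a convexity argument of the type used in [19]. For stiff sources, uniqueness of the stable point is known from M-matrix theory [20]. That theory does not apply here, since $bb^\top/\rho$ can make off-diagonal entries of $Y$ positive.

## III. Closed-Loop Equilibria, Stability Analysis, and Fundamental Limits

### A. The Distributed Controller as a Circuit

Let $\mathcal L$ be the Laplacian of a connected, undirected, weighted communication graph. Let $k_P\ge0$, and let $\mathbf k_I$ be positive diagonal. The controller [1, eq. (12)] is
$$u=R_DI_g+W^{-1}\mathcal L(x_c-k_P\lambda),\qquad \dot x_c=-\mathbf k_I\mathcal L\lambda .\tag{4}$$
The quantity $\mathbf 1^\top\mathbf k_I^{-1}x_c$ is conserved, and adding a multiple of $\mathbf 1$ to $x_c$ has no effect on $u$. We remove this redundant coordinate, and all stability statements refer to the reduced system.

Choose $T\in\mathbb R^{m\times(m-1)}$ with $T^\top\mathbf k_I^{-1}T=\mathcal I$ and $T^\top\mathbf k_I^{-1}\mathbf 1=0$. Put
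$$\xi=T^\top\mathbf k_I^{-1}x_c,\qquad S=W^{-1}\mathcal LT,\qquad \hat R=R_g+k_PW^{-1}\mathcal LW^{-1}.$$
Then $x_c-T\xi\in\mathrm{span}\{\mathbf 1\}$, the matrix $S$ has full column rank, and its range is $w^\perp$. With $J=(W\lambda,I_e)$ and $v=(V,\xi)$, the closed loop (1), (4) becomes
$$\mathbf L\dot J=e-\mathbf RJ-N^\top v,\qquad \mathbf C\dot v=NJ-\nabla\Phi(v),\tag{5}$$
where
$$
\begin{gathered}
\mathbf L=\mathrm{diag}\{L_g,L_e\},\quad \mathbf R=\mathrm{diag}\{\hat R,R_e\},\quad \mathbf C=\mathrm{diag}\{C,\mathcal I\},\quad e=(e_g,0),\\
N=\begin{bmatrix}\mathcal B_g&\mathcal B\\-S^\top&0\end{bmatrix},\qquad
\Phi(v)=\tfrac12V^\top GV+(I^c+\mathcal B_gW\beta)^\top V+\sum_kP_k\ln V_k .
\end{gathered}
$$
Thus the proportional action adds resistance and the integrators add capacitors. The controller adds no inductance. Define
$$\Psi(v)=\Phi(v)+\tfrac12\|e-N^\top v\|_{\mathbf R^{-1}}^2-\eta^2/(2\rho).\tag{6}$$

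*Proposition 2:* There are a matrix $\Xi\succ0$ and an affine map $\xi^*$, both independent of the loads, such that
$$\Psi(V,\xi)=U(V)+\tfrac12\|\xi-\xi^*(V)\|_\Xi^2 .\tag{7}$$
The equilibria of (5) correspond one-to-one to the operating points, and they satisfy (2).

*Proof:* The only term of $\Psi$ that contains $\xi$ is $\frac12\|e_g-\mathcal B_g^\top V+S\xi\|^2_{\hat R^{-1}}$. Its Hessian in $\xi$ is $\Xi=S^\top\hat R^{-1}S\succ0$, and its minimizer $\xi^*(V)$ is affine in $V$. As $\xi$ varies, the vector inside the norm fills the hyperplane $\{y:w^\top y=\eta-b^\top V\}$. By the Cauchy–Schwarz inequality, the minimum is $(\eta-b^\top V)^2/(2w^\top\hat Rw)$.

Since $\mathcal LW^{-1}w=\mathcal L\mathbf 1=0$, one has $w^\top\hat Rw=\rho$ for all gains and graphs. Adding the remaining terms of (6) gives (7).

The equilibria of (5) are given by $J=\mathbf R^{-1}(e-N^\top v)$ and $\nabla\Psi(v)=0$. By (7), the latter means $\xi=\xi^*(V)$ and $\nabla U(V)=0$. At an equilibrium, $S^\top W\lambda=0$ gives the first objective. The second follows from (4) and $\mathbf 1^\top\mathcal L=0$. ∎

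### B. Lyapunov Function and Unstable Modes

The next two propositions hold for any system of the form (5) with symmetric positive definite $\mathbf L,\mathbf R,\mathbf C$ and smooth $\Phi$. In this general setting the additive constant in (6) is dropped. The first proposition is the construction of [12]–[14], written for a nondiagonal $\mathbf R$.

Regard $p=\dot J$ and $q=\dot v$ as functions of the state, and let $D=\nabla^2\Phi$. For $\tau>0$, put
$$\mathcal H=\Psi(v)+\tfrac12p^\top(\tau\mathbf L-\mathbf L\mathbf R^{-1}\mathbf L)p+\tfrac\tau2q^\top\mathbf Cq .\tag{8}$$

*Proposition 3:* Along the solutions of (5),
$$\dot{\mathcal H}=-p^\top(\tau\mathbf R-\mathbf L)p-q^\top(\mathbf C+\tau D)q .\tag{9}$$
If $\mathbf L\prec\tau\mathbf R$, the two quadratic forms in (8) are positive definite.

*Proof:* Differentiating (5) gives $\mathbf L\dot p=-\mathbf Rp-N^\top q$ and $\mathbf C\dot q=Np-Dq$. Hence
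$$\tfrac{d}{dt}\tfrac12\big(p^\top\mathbf Lp+q^\top\mathbf Cq\big)=-p^\top\mathbf Rp-q^\top Dq .$$
Moreover, (5) gives $\nabla\Psi=-\mathbf Cq-N\mathbf R^{-1}\mathbf Lp$, so
$$\dot\Psi=-q^\top\mathbf Cq+(\mathbf L\dot p+\mathbf Rp)^\top\mathbf R^{-1}\mathbf Lp=-q^\top\mathbf Cq+p^\top\mathbf Lp+\tfrac d{dt}\tfrac12p^\top\mathbf L\mathbf R^{-1}\mathbf Lp .$$
Adding $\tau$ times the first identity to the second gives (9). Finally, $\mathbf L\prec\tau\mathbf R$ implies $\mathbf R^{-1}\prec\tau\mathbf L^{-1}$, and thus $\mathbf L\mathbf R^{-1}\mathbf L\prec\tau\mathbf L$. ∎

Let $A$ be the Jacobian of (5) at an equilibrium, evaluate $D$ there, and set
$$M(s)=s\mathbf C+D+N(\mathbf R+s\mathbf L)^{-1}N^\top .$$
In particular, $M(0)=\nabla^2\Psi$. The following count is an argument of Ostrowski–Schneider type [21].

*Proposition 4:* The matrix $A$ is singular if and only if $M(0)$ is, and it has at least $\nu(M(0))$ positive real eigenvalues. If $\mathbf L\prec\tau\mathbf R$ and $\mathbf C+\tau D\succ0$, it has exactly $\nu(M(0))$ eigenvalues in the open right half-plane and no nonzero imaginary eigenvalue. Eigenvalues are counted with multiplicity.

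*Proof:* For $s\ge0$, the kernel of $s\mathcal I-A$ consists of the vectors $(-(\mathbf R+s\mathbf L)^{-1}N^\top v,\,v)$ with $v\in\ker M(s)$. This proves the first claim. The ordered eigenvalues of $M(s)$ are continuous in $s$ and positive for large $s$. Each one that is negative at $s=0$ therefore vanishes at some $s>0$. This proves the lower bound.

Now apply Proposition 3 to the linearization $\dot z=Az$, which has the form (5) with $e=0$ and $\Phi=\frac12v^\top Dv$. Under the two inequalities, $\mathcal H(z)\ge\frac12v^\top M(0)v$, and $\dot{\mathcal H}<0$ whenever $Az\ne0$. This excludes nonconstant periodic solutions, and hence nonzero imaginary eigenvalues.

Let $z\neq0$ lie in the unstable subspace. Then $e^{At}z\to0$ as $t\to-\infty$, so $\mathcal H(z)<0$ and $v^\top M(0)v<0$. The map $z\mapsto v$ thus embeds the unstable subspace into a subspace on which $M(0)$ is negative definite. Its dimension is therefore at most $\nu(M(0))$. ∎

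### C. The Exact Plug-and-Play Criterion

Fix the electric graph, the resistances, the costs, and the loads. These data determine the operating points. A *realization* is a choice of inductances, capacitances, gains, and a connected communication graph. Given $\tau>0$ and $c_k\ge0$, call a realization *admissible* if $C_k>c_k$ for all $k$ and
$$L_g\prec\tau R_g,\qquad L_e\prec\tau R_e .\tag{10}$$

*Proposition 5 (main result):* Let $\bar V$ be an operating point.

1. The corresponding equilibrium is exponentially stable in every admissible realization if and only if
$$K(\bar V)\succ0\qquad\text{and}\qquad\tau\gamma_k\le c_k\ \text{ for all }k.\tag{11}$$
2. In each realization that satisfies (10) and $\tau\gamma_k<C_k$ for all $k$, the Jacobian has exactly $\nu(K(\bar V))$ eigenvalues in the open right half-plane. The equilibrium is exponentially stable if and only if $K(\bar V)\succ0$.
3. In any realization, admissible or not, $K(\bar V)\succ0$ is necessary for exponential stability, and $\nu(K(\bar V))\ge1$ implies instability.

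*Proof:* An equilibrium is exponentially stable exactly when its Jacobian is Hurwitz [22]. By (7), $M(0)$ is congruent to $\mathrm{diag}\{K(\bar V),\Xi\}$. Statement 3 therefore follows from Proposition 4.

Since $\hat R\succeq R_g$, condition (10) gives $\mathbf L\prec\tau\mathbf R$ for all gains and graphs. Also,
$$\mathbf C+\tau D=\mathrm{diag}\big\{\mathrm{diag}\{C_k-\tau\gamma_k\},\ \mathcal I\big\}.$$
So Proposition 4 gives statement 2, and with it the sufficiency of (11).

It remains to show that the bus inequalities are necessary. Suppose that $\tau\gamma_k>c_k$ for some $k$. Choose $0<\tau'<\tau$ and $C_k$ with $c_k<C_k<\tau'\gamma_k$. Take any connected communication graph and
$$k_P=0,\qquad \mathbf L=\tau'\mathbf R,\qquad \mathbf k_I=\varepsilon\mathcal I,\qquad C_l=1/\varepsilon\quad(l\ne k).$$
This realization is admissible for small $\varepsilon>0$, and $S=O(\sqrt\varepsilon)$. As $\varepsilon\to0$, the Jacobian tends to a matrix $A_0$ whose rows for $\xi$ and for $V_l$, $l\neq k$, vanish.

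Let $a^\top\ne0$ be the $k$th row of $[\mathcal B_g\ \ \mathcal B]$. The plane $\{J=y\mathbf R^{-1}a,\ V=y'\mathbf 1_k,\ \xi=0\}$ is invariant under $A_0$, and the dynamics on it are
$$\tau'\dot y=-y-y',\qquad C_k\dot y'=(a^\top\mathbf R^{-1}a)\,y+\gamma_ky' .$$
Their trace is $\gamma_k/C_k-1/\tau'>0$. Hence $A_0$ has an eigenvalue with positive real part, and so does the Jacobian for small $\varepsilon$. ∎

*Remark 1:* For $c_k=0$, criterion (11) reduces to $\gamma_k\le0$ for all $k$, since this already implies $K(\bar V)\succ0$. Up to equality, the condition of [1] is thus the exact answer when no lower bound on the capacitances is known. When all $c_k>0$, the criterion is strictly less restrictive and admits MGs with only CPLs.

*Corollary 1:* Under the hypotheses of statement 2, let
$$\sigma_0=\tfrac12\Big(\frac1\tau-\max_k\frac{\max\{\gamma_k,0\}}{C_k}\Big)>0 .$$
For all gains and graphs, every nonreal eigenvalue of $A$ has real part at most $-\sigma_0$. For $0\le\sigma<\sigma_0$, the matrix $A+\sigma\mathcal I$ is Hurwitz if and only if $M(-\sigma)\succ0$.

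*Proof:* The matrix $A+\sigma\mathcal I$ is obtained from $A$ by replacing $\mathbf R$ with $\mathbf R-\sigma\mathbf L\succ0$ and $D$ with $D-\sigma\mathbf C$. For $\tau_\sigma=\tau/(1-\sigma\tau)$,
$$\tau_\sigma(\mathbf R-\sigma\mathbf L)-\mathbf L=\frac{\tau\mathbf R-\mathbf L}{1-\sigma\tau},\qquad \mathbf C+\tau_\sigma(D-\sigma\mathbf C)=\frac{(1-2\sigma\tau)\mathbf C+\tau D}{1-\sigma\tau}.$$
Both matrices are positive definite for $\sigma<\sigma_0$, so Proposition 4 applies. ∎

### D. Large-Signal Stability and Existence of Equilibria

Fix any realization and any $\tau$ that satisfies (10). Let $\mathcal P=\{k:P_k>0\}$, and define the critical voltages
$$V_k^{\rm cr}=\sqrt{\frac{P_k}{G_k+C_k/\tau}},\qquad k\in\mathcal P .$$

*Proposition 6:* Every solution of (5) either has $V_k(t)\le V_k^{\rm cr}$ for some $k\in\mathcal P$ at some time, or exists for all $t\ge0$ and converges to an equilibrium. If all $P_k\ge0$ and an operating point $\bar V$ has $K(\bar V)\succ0$, then, outside a null set of initial states, this limit is the equilibrium of $\bar V$.

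*Proof:* Suppose that $V_k>V_k^{\rm cr}$ for all $k\in\mathcal P$ on the maximal interval of existence. Then $\mathbf C+\tau D\succ0$ along the solution, so $\mathcal H$ does not increase. By (7) and (8), $U(V)\le\mathcal H(0)$.

The terms $P_k\ln V_k$ are bounded below for $k\in\mathcal P$, and $P_k\ln V_k\ge P_kV_k$ when $P_k<0$. Since $Y\succ0$, the vector $V$ is bounded. The bound on $U$ then keeps $V_k$ away from zero when $P_k<0$. Next, (7) and (8) bound $\xi$ and $p$, and (5) bounds $J$. The solution therefore stays in a compact subset of the state space and exists for all $t\ge0$.

Its limit set is invariant, and $\mathcal H$ is constant on it. There, every term of (9) is nonpositive and must vanish. This gives $p=0$, $\dot\xi=0$, and
$$\big(C_k+\tau G_k-\tau P_k/V_k^2\big)\dot V_k^2=0\quad\text{for all }k.$$
If $\dot V_k\neq0$ at some instant, then $V_k$ equals the constant $V_k^{\rm cr}$ on an interval around that instant, a contradiction. So the limit set consists of equilibria. It is connected, and by Proposition 1 it is a single point.

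Under the additional hypotheses, Propositions 1, 2, and 4 show that each of the finitely many other equilibria has a positive eigenvalue. A solution that converges to such an equilibrium eventually lies in its local center-stable manifold, which is $C^1$ and has positive codimension [23, Th. III.7]. The preimages of this manifold under the flow at integer times form a null set. ∎

The next test excludes the first alternative. Choose floors $\underline V_k\ge V_k^{\rm cr}$, $k\in\mathcal P$, such that
$$\underline K=Y-\sum_{k\in\mathcal P}\frac{P_k}{\underline V_k^2}\,\mathbf 1_k\mathbf 1_k^\top\succ0,$$
and let $Z=\underline K^{-1}$. For an initial state with voltages $V^0$, put $r=\nabla U(V^0)$, $E_0=\mathcal H(0)-U(V^0)\ge0$, and
$$\ell_k=V_k^0-(Zr)_k-\sqrt{Z_{kk}\,(r^\top Zr+2E_0)} .\tag{12}$$

*Proposition 7:* If $\ell_k>\underline V_k$ for all $k\in\mathcal P$, then there is exactly one operating point with $\bar V_k\ge\underline V_k$ for all $k\in\mathcal P$. Its equilibrium is exponentially stable, the solution converges to it, and $V_k(t)\ge\ell_k$ for all $k$ and all $t\ge0$.

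*Proof:* The Cauchy–Schwarz inequality gives $\ell_k\le V_k^0$, so the solution starts above the floors. On the convex subset of $\mathbb V$ where the floors hold, $K(V)\succeq\underline K$. While the solution stays in this subset, $\mathcal H$ does not increase, and $y=V-V^0$ satisfies
$$r^\top y+\tfrac12y^\top\underline Ky\le U(V)-U(V^0)\le E_0 .$$
Equivalently, $\|y+Zr\|^2_{\underline K}\le r^\top Zr+2E_0$. Since $|x_k|\le\sqrt{Z_{kk}}\,\|x\|_{\underline K}$ for every $x$, this gives $V_k\ge\ell_k$.

The floors are therefore never reached, and Proposition 6 gives convergence to an equilibrium. At the limit, $K\succeq\underline K\succ0$ and $\tau\gamma_k<C_k$ for all $k$, so Proposition 5 gives exponential stability. Uniqueness follows from the strict convexity of $U$ on the subset. ∎

*Remark 2:* Suppose that the MG is at an equilibrium when the loads are switched, and let $\Delta$ be the jump of the load currents at $V^0$. Then $p=0$, $\dot\xi=0$, $\xi=\xi^*(V^0)$, and $C\dot V=-\Delta$. Hence
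$$r=\Delta,\qquad 2E_0=\tau\Delta^\top C^{-1}\Delta .$$
The resulting guarantee for load steps holds for all gains and communication graphs at once.

*Corollary 2:* If all $P_k\le0$, then in every realization (5) has a unique equilibrium. It is exponentially stable and attracts the whole state space.

*Proof:* Take any $\tau$ that satisfies (10), and apply Proposition 7 with $\mathcal P=\emptyset$. ∎

This extends [1, Cor. 1] to constant power sources and removes its existence assumption. When $\mathcal P\ne\emptyset$ and all $\gamma_k<0$, the energy sublevel sets of [1] give a second estimate of the region of attraction. We claim no inclusion between the two estimates.

### E. Limits That Hold for Other Controllers

We now drop (4) and let the load $\theta=(G,I^c,P)$ vary, with $G\succeq0$. Call an operating point $\bar V$ *persistent* if, with $G$ and $P$ fixed, there is a continuous choice of operating points for all constant currents near $I^c$ that equals $\bar V$ at $I^c$. Call $(\theta,\bar V)$ *reachable* if it is the end of a continuous path of loads and persistent, positive operating points that starts at a load with $P=0$.

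These notions describe what a load-robust controller delivers. Suppose that a controller has a steady state satisfying (2) for every load in a path-connected, relatively open set that contains a load with $P=0$. If the bus voltages of these steady states are positive and continuous in the load, then all of them are reachable. The controller may be centralized or nonsmooth, and it may know the loads.

*Proposition 8:* A positive operating point is reachable if and only if $K(\bar V)\succ0$.

*Proof:* Let $K(\bar V)\succ0$. Replace $P$ by $sP$, $s\in[0,1]$, and adjust $I^c$ so that $\bar V$ remains an operating point. The Hessian along this path is $(1-s)Y+sK(\bar V)\succ0$. The inverse function theorem gives persistence.

Conversely, $K=Y\succ0$ at the start of any such path. Suppose that $K\succ0$ fails somewhere, and let $(\theta,\bar V)$ denote the first such point. There, $K(\bar V)$ is positive semidefinite and singular. With $G$ and $P$ fixed, the operating points solve $F(V)=I^c$, where $F=I^c-\nabla U$ does not depend on $I^c$ and has the Jacobian $-K$.

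Persistence gives a continuous right inverse of $F$ on an open ball. This right inverse is injective, so by invariance of domain its image is a connected open neighborhood $\Omega$ of $\bar V$. The map $F$ is injective on $\Omega$. Its local Brouwer degree is then constant on $\Omega$, and it equals the sign of the Jacobian determinant wherever that is nonzero [24, Ch. 1]. Thus $\det K$ cannot take both signs on $\Omega$.

We show that it does. For $t>1$,
$$K(t\bar V)=(1-t^{-2})Y+t^{-2}K(\bar V)\succ0 .$$
Take $0\ne z\in\ker K(\bar V)$. Since $\sum_kP_kz_k^2/\bar V_k^2=z^\top Yz>0$, some $k$ has $P_k>0$ and $z_k\ne0$. Let $V'\in\Omega$ be obtained from $\bar V$ by slightly lowering its $k$th entry. Then, for some $\delta>0$ and all $t\ge1$,
$$K(tV')=K(t\bar V)-t^{-2}\delta\,\mathbf 1_k\mathbf 1_k^\top .$$
For $t>1$, this matrix has at least $n-1$ positive eigenvalues. For $t$ close to $1$, it satisfies $z^\top K(tV')z<0$, and both $tV'$ and $t\bar V$ lie in $\Omega$. Hence $\det K(tV')<0<\det K(t\bar V)$, a contradiction. ∎

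Wherever (10) and $\tau\gamma_k<C_k$ hold, the controller (4) with arbitrary gains therefore stabilizes every reachable operating point. The related obstruction in [10, Remark 1] needs a smooth closed loop and exponential stability. Proposition 8 needs only continuity of the steady state.

*Remark 3:* In general, other controllers cannot avoid the capacitance condition either. Attach two identical buses without DGs to a common bus, each by a single line with parameters $(R,L)$. At an operating point where their voltages agree, their differential mode has the characteristic polynomial
$$LCs^2+(RC-L\gamma)s+1-R\gamma ,$$
whatever the input $u$. This mode is unstable if $\gamma L/R>C$.

To turn $K\succ0$ into a bound on the load, let $d$ be the largest total conductance of the branches at a bus. Let $d_e\le d$ be the same quantity for lines only.

*Proposition 9:* Let the electric graph be planar and $K(\bar V)\succ0$. Then
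$$\sum_k\big(P_k/\bar V_k^2-G_k\big)<8d .\tag{13}$$
If $n\ge2$ and $2(b_k+b_l)<\mathbf 1^\top b$ for all adjacent buses $k,l$, then $d$ may be replaced by $d_e$.

*Proof:* Merge parallel lines, and let $g_{kl}$ be the line conductances. First assume the condition on $b$. For small $\varepsilon>0$, it also holds for the positive weights $b_k+\varepsilon$.

For such weights, [18, Cor. 3.4 and Lemma 3.5] provides caps on the unit sphere of $\mathbb R^3$, one per bus, with three properties. Their interiors are disjoint, caps of adjacent buses touch, and their centers satisfy $\sum_k(b_k+\varepsilon)z_k=0$.

Let $a_k$ be the Euclidean distance from $z_k$ to the rim of its cap. The cap has area $\pi a_k^2$, so $\sum_ka_k^2\le4$. Therefore
$$\sum_{\text{lines}}g_{kl}|z_k-z_l|^2\le2\sum_{\text{lines}}g_{kl}(a_k^2+a_l^2)\le8d_e .$$
Letting $\varepsilon\to0$ along a subsequence gives unit vectors $z_k$ with $\sum_kb_kz_k=0$ and the same bound by $8d_e$. Each of their three coordinates defines a vector in $\mathbb R^n$ orthogonal to $b$, and these vectors are not all zero. Summing the quadratic form of $K(\bar V)$ over them gives
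$$0<\sum_{\text{lines}}g_{kl}|z_k-z_l|^2-\sum_k\gamma_k\le8d_e-\sum_k\gamma_k .$$

In the remaining case, the set $\mathcal G$ of DGs feeding some one or two buses satisfies $\sum_{i\in\mathcal G}w_i\ge\frac12\mathbf 1^\top b$. The Cauchy–Schwarz inequality gives
$$(\mathbf 1^\top b)^2\le4\rho\sum_{i\in\mathcal G}R_{g,i}^{-1}\le8\rho d .$$
Hence $0<\mathbf 1^\top K(\bar V)\mathbf 1=(\mathbf 1^\top b)^2/\rho-\sum_k\gamma_k\le8d-\sum_k\gamma_k$. ∎

In particular, a planar MG with only CPLs satisfies $\sum_kP_k<8d\max_k\bar V_k^2$ at every reachable operating point. This bound does not grow with the number of DGs as long as $d$ stays bounded.

## IV. Case Studies

### A. The Test System of [1]

Every branch in [1, Table I] has $L/R=10^{-4}$ s, and $C_k=22$ mF. Taking $\tau=1.1\times10^{-4}$ s gives $C_k/\tau=200$ S. The analysis in [1] needs $P_k/\bar V_k^2<G_k$, where $G_k\le0.1$ S. Proposition 5 decides stability exactly throughout the range $P_k/\bar V_k^2<G_k+200$ S.

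For the tabulated loads, the region of [1] requires $V_k>0.8\cdot48^2/\bar V_k\approx38$ V. The critical voltages of Proposition 6 are all below $1$ V.

### B. Identical Units and the Loss of Plug-and-Play Operation

Let each bus have one DG with connector resistance $R_0$ and one pure CPL of power $P_0$, with identical costs. At a uniform operating point with voltage $V_0$, one has $\gamma=P_0/V_0^2$ and
$$V_{\rm nom}=V_0(1+R_0\gamma),\qquad K=Y_e-\gamma\mathcal I+\mathbf 1\mathbf 1^\top/(nR_0).$$
Thus $K\succ0$ if and only if $\gamma<\min\{1/R_0,\mu_2\}$, where $\mu_2$ is the second smallest eigenvalue of $Y_e$. On a ring with line resistance $R$, one has $\mu_2=(4/R)\sin^2(\pi/n)$.

Take $V_{\rm nom}=48$ V, $R=0.5\ \Omega$, $R_0=0.25\ \Omega$, and $P_0=100$ W, with $\tau$ and $C_k$ as above. The higher uniform operating point has $V_0\approx47.47$ V and $\gamma\approx0.04437$ S. Moreover, $\mu_2\approx0.04468$ S for $n=42$ and $\mu_2\approx0.04263$ S for $n=43$.

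For all gains and connected communication graphs, this point is therefore exponentially stable for $3\le n\le42$ and unstable for $n\ge43$. In the latter case it is not reachable by any controller. The theorem of [1] applies to none of these rings.

On the octahedron with line conductance $g$, one has $n=6$ and $\mu_2=d_e=4g$. For small $R_0$, the sum $\sum_k\gamma_k$ can approach $6d_e$ while $K\succ0$. The constant $8$ in the $d_e$ form of (13) thus cannot be lowered below $6$.

### C. Load Steps

Let the above ring with $n=8$ rest at no load, and switch on arbitrary CPLs with $0\le P_k\le100$ W. The floors $\underline V_k=24$ V give $\underline K\succeq0.99\,\mathcal I$, and $\|\Delta\|\le\sqrt8\cdot100/48<5.9$ A. By (12) and Remark 2,
$$\ell_k\ge48-5.9\Big(\frac1{0.99}+\sqrt{\frac1{0.99}\Big(\frac1{0.99}+0.005\Big)}\Big)>36\ \text{V}.$$
Hence, for all gains and connected communication graphs, the voltages stay above $36$ V and the MG converges to an exponentially stable equilibrium satisfying (2).

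## V. Conclusions

For the model and controller of [1], stability in all admissible realizations is equivalent to $K(\bar V)\succ0$ together with $\tau\gamma_k\le c_k$ at each bus. The same potential gives a count of the unstable modes, convergence above critical voltages, and a gain-independent test for load steps. The matrix condition is imposed by the objectives themselves, for any controller whose steady state follows the load continuously from zero CPL. On planar networks with bounded conductance at each bus, such a controller can serve only a bounded total negative incremental conductance.

Two restrictions remain. Statement 1 of Proposition 5 concerns a class of realizations with a common bound $\tau$. It does not decide the stability of an individual circuit with $K(\bar V)\succ0$ that violates the capacitance condition. Inner converter dynamics, generator limits, and communication delays are also outside the model.
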